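# Infinite-Horizon Off-Policy Evaluation with an Estimated Behavior Policy: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Chen, Wang, Hang, Ge and Zha (2019). It asserts that replacing the behavior policy by its maximum likelihood estimate cannot increase the asymptotic mean square error of a learned stationary distribution correction. **The theorem is false under its stated assumptions, so it has no proof at full strength.** In a two-state example, the error rises from $5/(16N)$ to $13/(16N)$ to leading order. We give a short proof that the inequality becomes true when each estimator is compared with the correction for the policy it uses. The same proof determines exactly when the original inequality holds. It also shows that, for a sufficiently rich class of corrections, estimating the policy never increases the asymptotic error of the estimated average reward.

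## 1 Introduction

In medicine, recommendation and control, a new policy often has to be assessed from records collected under an old one. Over long horizons, a standard approach reweights those records by the *stationary distribution correction*, the ratio of the long-run state distributions of the two policies.

Liu et al. (2018) learn this ratio from a min-max problem that uses the exact behavior policy. Chen et al. (2019) substitute a maximum likelihood estimate of that policy. Their Theorem 1 states that the substitution does not increase the asymptotic mean square error (MSE) of the learned ratio's parameter. Results of this kind are classical when the quantity being estimated does not depend on the sampling policy. The correction, however, has the behavior policy's stationary distribution as its denominator.

In this paper, we show that this dependence makes the statement false (Theorem 1), and we prove a corrected statement (Theorem 2). The proof consists of one linearization and one covariance identity. It treats the kernel objective as a squared norm, which removes the double sums and second derivatives of the original argument, and it allows vector parameters. We deduce a necessary and sufficient condition for the original inequality (Corollary 1) and a guarantee for the average reward (Proposition 1). We know of no earlier correction of the theorem. References to its statement and proof are to the arXiv version.

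## 2 Background and Related Work

### 2.1 Average-Reward Off-Policy Evaluation

Fix a Markov decision process with reward $r(s,a)$ and a target policy $\pi$ with stationary state distribution $d_\pi$. Its average reward is $R_\pi=\mathbb E_{s\sim d_\pi,\,a\sim\pi(\cdot|s)}[r(s,a)]$. The behavior policy $\pi_{\theta_0}$ belongs to a parametric family $\{\pi_\theta\}$ with stationary state distributions $d_\theta$. We observe tuples $x_n=(s_n,a_n,s_{n+1})$, $0\le n<N$, from one stationary trajectory, and $\hat\theta$ maximizes $\sum_n\log\pi_\theta(a_n|s_n)$.

For functions of a tuple $x=(s,a,s')$, we write $\mathbb E_N$ for the sample average and $\mathbb E_\theta$ for the stationary expectation under $\pi_\theta$. An unadorned $\mathbb E$ refers to the true law. If an error $e_N$ satisfies $\sqrt N e_N\Rightarrow Y$, its *asymptotic MSE* is $\mathcal V(e_N)=\mathbb E[YY^\top]$. We compare these matrices in the positive semidefinite order $\preceq$.

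### 2.2 Importance Sampling with Exact and Estimated Policies

Pierce (1982) and Henmi and Eguchi (2004) explain why estimating a known nuisance parameter can reduce variance: it projects out the score. Henmi et al. (2007) apply this to importance sampling, and Hanna et al. (2019) and Zhou et al. (2025) study the effect in policy evaluation. Lok (2021, Assumption 2.6) states explicitly the requirement that the parameter of interest not depend on the nuisance parameter.

Our positive results use this projection idea. Centering a statistic at the fitted model is also classical (Durbin, 1973; Randles, 1982), as is our linearization of a two-step moment estimator (Newey and McFadden, 1994).

### 2.3 Evaluation via Stationary Distribution Corrections

For tabular discounted problems, Uehara et al. (2020) show that the value estimator of Liu et al. (2018) with the exact behavior policy is inefficient, while the model-based estimator is efficient. This is the closest precedent for Proposition 1. Zhou et al. (2025) show that adding history to a marginalized ratio can increase the error of a value estimate. Both results concern values, whereas the theorem of Chen et al. concerns the ratio itself.

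## 3 Single Behavior Policy

### 3.1 Learning the Correction with the Exact and the Estimated Policy

Let $\{\omega_\eta\}$ be a parametric class with $\omega_{\eta_0}=d_\pi/d_{\theta_0}$. Let $k$ be a kernel on states with separable reproducing kernel Hilbert space $\mathcal H$. Put $\rho_\theta=\pi(a|s)/\pi_\theta(a|s)$ and

$$
\Delta(\eta,\theta;x)=\omega_\eta(s)\rho_\theta-\omega_\eta(s'),\qquad g(\eta,\theta;x)=\Delta(\eta,\theta;x)\,k(s',\cdot)\in\mathcal H .
$$

The two min-max estimators can be written as follows (Appendix A):

$$
\tilde\eta\in\arg\min_\eta\|\mathbb E_N g(\eta,\theta_0)\|^2,\qquad 
\hat\eta\in\arg\min_\eta\|\mathbb E_N g(\eta,\hat\theta)\|^2. \tag{1}
$$

Theorem 1 of Chen et al. asserts that, asymptotically,

$$
\mathbb E[(\hat\eta-\eta_0)^2]\le \mathbb E[(\tilde\eta-\eta_0)^2]. \tag{2}
$$

Its hypotheses are recalled in Appendix B.1. The difficulty is already visible when $\pi=\pi_{\theta_0}$. Then $\Delta(\eta_0,\theta_0;x)=0$ for every tuple, so $\eta_0$ solves the first problem in (1) for every sample. Estimating the policy introduces noise where there was none. The failure persists off-policy.

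**Theorem 1 (counterexample).** *For every $t\in(-1,1)$, the two-state problem of Section 5 satisfies all the hypotheses of Chen et al., and*

$$
N\,\mathbb E[(\tilde\eta-\eta_0)^2]\to t^2+t^4,\qquad 
N\,\mathbb E[(\hat\eta-\eta_0)^2]\to t^2+(1-t^2)^2. \tag{3}
$$

*Thus (2) fails whenever $t^2<1/2$, by a factor that is unbounded as $t\to0$.*

Their Proposition 3, on multiple behavior policies, includes the single-policy case and therefore fails too. Appendix B proves Theorem 1 directly and locates the error in the original argument.

### 3.2 The Corrected Comparison

Define the population solution under behavior policy $\pi_\theta$ by

$$
\eta(\theta)\in\arg\min_\eta\|\mathbb E_\theta\, g(\eta,\theta)\|^2,\qquad \eta(\theta_0)=\eta_0. \tag{4}
$$

If the class contains $d_\pi/d_\theta$ and the minimizer is unique, then $\omega_{\eta(\theta)}=d_\pi/d_\theta$. In this section the class need only contain the ratio at $\theta_0$.

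From now on, omitted parameters are set to $(\eta_0,\theta_0)$. Let $u=\partial_\theta\log\pi_\theta(a|s)$ be the score, written as a column, and let $I=\mathbb E[uu^\top]$. Put $D=\mathbb E\,\partial_\eta g$, with adjoint $D^*$, and define

$$
\begin{gathered}
\psi=-(D^*D)^{-1}D^*g,\qquad B=(D^*D)^{-1}D^*\,\mathbb E\,\partial_\theta g,\\
C=\lim_{N\to\infty}N\,\mathbb E[(\mathbb E_N\psi)(\mathbb E_Nu)^\top],\qquad J=C-B.
\end{gathered} \tag{5}
$$

We use two regularity assumptions, stated in Appendix C.1. Assumption 1 supplies the consistency, smoothness and central limit theorem needed to linearize (1). Assumption 2, which Chen et al. do not make, asks that the stationary law be differentiable and $\eta(\theta)$ be continuous at $\theta_0$.

**Theorem 2 (corrected theorem).** *Under Assumptions 1 and 2,*

$$
\mathcal V\big(\hat\eta-\eta(\hat\theta)\big)\preceq\mathcal V\big(\tilde\eta-\eta(\theta_0)\big). \tag{6}
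$$

*More precisely, there are independent centered Gaussian vectors $W$ and $\xi$, with $\operatorname{Var}\xi=I^{-1}$, such that*

$$
\sqrt N\,\big(\tilde\eta-\eta_0,\ \hat\eta-\eta_0,\ \eta(\hat\theta)-\eta_0\big)\Rightarrow\big(W+C\xi,\ W+J\xi,\ J\xi\big). \tag{7}
$$

*The convergence of the first two components needs only Assumption 1.*

Estimating the policy therefore removes the term $C\xi$, as the projection idea predicts. It also moves the target by $J\xi$, and (2) overlooks this second effect.

**Corollary 1 (when the original inequality holds).** *Under Assumption 1, $\hat\eta-\eta_0=O_p(N^{-1/2})$, and*

$$
\mathcal V(\hat\eta-\eta_0)\preceq\mathcal V(\tilde\eta-\eta_0)\quad\Longleftrightarrow\quad JI^{-1}J^\top\preceq CI^{-1}C^\top .
$$

*Under both assumptions, this condition holds whenever $\eta(\theta)$ is constant near $\theta_0$.*

Both results are proved in Appendix C.

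## 4 Why Estimation Is Beneficial for the Average Reward

Unlike the correction, $R_\pi$ does not depend on the behavior policy. Consider the self-normalized estimators

$$
R_N(\eta,\theta)=\frac{\mathbb E_N[\omega_\eta(s)\rho_\theta\, r]}{\mathbb E_N[\omega_\eta(s)\rho_\theta]},\qquad 
\tilde R=R_N(\tilde\eta,\theta_0),\qquad \hat R=R_N(\hat\eta,\hat\theta),
$$

and put $q(\eta,\theta;x)=\omega_\eta(s)\rho_\theta\,(r-R_\pi)$.

**Proposition 1.** *Let Assumptions 1 and 2 hold. Suppose that $q$ and $\omega_\eta(s)\rho_\theta$ are regular in the sense of Appendix C.1, and that the central limit theorem in Assumption 1 holds jointly with $q$. If $\omega_{\eta(\theta)}$ is a multiple of $d_\pi/d_\theta$ for all $\theta$ near $\theta_0$, then*

$$
\mathcal V(\hat R-R_\pi)\le\mathcal V(\tilde R-R_\pi).
$$

The last hypothesis holds in the tabular setting, where the chains are finite and irreducible, the kernel is strictly positive definite, and the class contains a multiple of every positive function. There the minimum in (4) is zero, and zero loss means that $\omega_\eta d_\theta$ is invariant for the target chain. The proof of the proposition is in Appendix D.

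## 5 Example

**Set-up.** States and actions lie in $\{-1,1\}$, the next state is $s'=a$, and the reward is $r(s,a)=s$. For a fixed $t\in(-1,1)$, take

$$
\pi(a|s)=\frac{1+ta}{2},\qquad \pi_\theta(a|s)=\frac{1+\theta a}{2},\qquad \omega_\eta(s)=1+\eta s,\qquad k(y,z)=1+yz,
$$

with $|\theta|\le\frac12$, $|\eta|\le1$ and $\theta_0=0$. The observed states are independent uniform signs, and $\eta_0=R_\pi=t$. The kernel equals $2\cdot\mathbf 1\{y=z\}$, so it is strictly positive definite.

**Results.** The table gives exact asymptotic MSEs at $t=1/2$, computed in Appendices B and E.

| Error measured | Exact policy | Estimated policy |
|---|---|---|
| Correction, from $\eta_0$, as in (2) | $5/16$ | $13/16$ |
| Correction, from its own target, as in (6) | $5/16$ | $1/4$ |
| Average reward | $113/64$ | $49/64$ |

On the same data, estimating the policy worsens the estimate of $\eta_0$ and improves the estimate of $R_\pi$. The counterexample is thus compatible with the gains in policy evaluation that Chen et al. observe experimentally.

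## 6 Conclusion

An estimated behavior policy need not give a better estimate of the true stationary distribution correction. The variance reduction does hold for the correction associated with the fitted policy and, when the class is rich enough, for the average reward. Our positive results cover one behavior policy. We make no such claim for trajectories pooled from several policies, where the score of the mixture need not have conditional mean zero along each trajectory.

## References

- X. Chen, L. Wang, Y. Hang, H. Ge and H. Zha. Infinite-horizon off-policy policy evaluation with multiple behavior policies. arXiv:1910.04849, 2019; ICLR 2020.
- J. Durbin. Weak convergence of the sample distribution function when parameters are estimated. *Annals of Statistics* 1, 1973.
- J. Hanna, S. Niekum and P. Stone. Importance sampling policy evaluation with an estimated behavior policy. ICML, 2019.
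- M. Henmi and S. Eguchi. A paradox concerning nuisance parameters and projected estimating functions. *Biometrika* 91, 2004.
- M. Henmi, R. Yoshida and S. Eguchi. Importance sampling via the estimated sampler. *Biometrika* 94, 2007.
- Q. Liu, L. Li, Z. Tang and D. Zhou. Breaking the curse of horizon: Infinite-horizon off-policy estimation. NeurIPS, 2018.
- J. Lok. How estimating nuisance parameters can reduce the variance (with consistent variance estimation). arXiv:2109.02690, 2021.
- T. Morimura, E. Uchibe, J. Yoshimoto, J. Peters and K. Doya. Derivatives of logarithmic stationary distributions for policy gradient reinforcement learning. *Neural Computation* 22, 2010.
- W. Newey and D. McFadden. Large sample estimation and hypothesis testing. *Handbook of Econometrics* IV, 1994.
- D. Pierce. The asymptotic effect of substituting estimators for parameters in certain types of statistics. *Annals of Statistics* 10, 1982.
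- R. Randles. On the asymptotic normality of statistics with estimated parameters. *Annals of Statistics* 10, 1982.
- M. Uehara, J. Huang and N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. ICML, 2020.
- H. Zhou, J. Hanna, J. Zhu, Y. Yang and C. Shi. Demystifying the paradox of importance sampling with an estimated history-dependent behavior policy in off-policy evaluation. ICML, 2025.

## Appendix A. The Kernel Objective

Let $G(\eta,\theta;x_1,x_2)=\langle g(\eta,\theta;x_1),g(\eta,\theta;x_2)\rangle$. At any parameter value, the reproducing property gives

$$
\max_{\|f\|\le1}\big(\mathbb E_N[\Delta f(s')]\big)^2=\|\mathbb E_Ng\|^2=\frac1{N^2}\sum_{i,j}G(x_i,x_j).
$$

The double sum is the objective of Chen et al., so (1) defines their estimators. At the true parameters, stationarity of $d_\pi$ gives $\mathbb E[\Delta f(s')]=0$ for every $f\in\mathcal H$. Hence $\mathbb Eg=0$.

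## Appendix B. Proof of Theorem 1

### B.1 The Original Assumptions

In their Appendix B.1, Chen et al. assume the following, with expectations taken at the true parameters over two independent stationary tuples:

1. Both parametric classes contain the truth, and $\hat\theta$ satisfies a central limit theorem.
2. $G$ is twice differentiable.
3. $\mathbb E\,\partial_\eta\partial_\theta G$ and $\mathbb E(\partial_\eta G)^2$ are finite.
4. $\mathbb E\,\partial_\eta^2G$ is finite and nonzero.

In the example, $\hat\theta$ is $\mathbb E_Ns'$ clipped to $[-\frac12,\frac12]$, so item 1 holds. Items 2 and 3 hold because $G$ is smooth and there are finitely many tuples. For item 4, identify $\mathcal H$ with $\mathbb R^2$, so that $g=\Delta\cdot(1,s')$. At the true parameters,

$$
\Delta=ts+t^2ss',\qquad \partial_\eta\Delta=s+tss'-s',\qquad \partial_\theta\Delta=-(1+ts)(s'+t). \tag{8}
$$

Thus $D=(0,-1)$, $\mathbb E\,\partial_\theta g=(-t,-1)$ and $\mathbb E\,\partial_\eta^2G=2|D|^2=2$.

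### B.2 Proof of Theorem 1

Let $m=(m_1,m_2,m_3)=(\mathbb E_Ns,\ \mathbb E_Ns',\ \mathbb E_N[ss'])$. All $O(\cdot)$ bounds below are deterministic, with constants depending only on $t$. We have $|\hat\theta|\le|m|$ and $\hat\theta=m_2+O(|m|^2)$.

Take $\theta\in\{0,\hat\theta\}$. Since $g$ is affine in $\eta$,

$$
\mathbb E_Ng(\eta,\theta)=\alpha+(\eta-t)\beta
$$

for some $\alpha,\beta\in\mathbb R^2$. Every function of $(s,s')$ is a linear combination of $1,s,s',ss'$, so $\alpha$ and $\beta$ are smooth functions of $(m,\theta)$. By (8),

$$
\beta=(0,-1)+O(|m|),\qquad \alpha=O(|m|),\qquad \alpha_2=tm_3+t^2m_1-\theta+O(|m|^2).
$$

For small $|m|$, the minimizer is unique and interior, and it satisfies

$$
\eta-t=-\langle\alpha,\beta\rangle/|\beta|^2=\alpha_2+O(|m|^2).
$$

When $|m|$ is bounded away from zero, $\eta-t=\alpha_2+O(|m|^2)$ holds trivially because all terms are bounded. So for every sample and every choice of minimizers,

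$$
\begin{aligned}
\tilde\eta-t&=tm_3+t^2m_1+O(|m|^2),\\
\hat\eta-t&=tm_3+t^2m_1-m_2+O(|m|^2).
\end{aligned} \tag{9}
$$

Each $m_j$ is an average of $N$ independent uniform signs. Hence $\mathbb E|m|^4=O(N^{-2})$, and the remainders in (9) have $L^2$ norm $O(1/N)$. Finally,

$$
N\,\mathbb Em_j^2=1,\qquad \mathbb E[m_1m_3]=\mathbb E[m_2m_3]=0,\qquad N\,\mathbb E[m_1m_2]=1-1/N.
$$

Squaring (9) and taking expectations gives (3). ∎

**Remark (independent tuples).** If the tuples are drawn independently, the only change is $\mathbb E[m_1m_2]=0$. The limits become $t^2+t^4$ and $t^2+t^4+1$, so (2) fails for every $t$.

**Remark (count-based estimates).** Take instead the full policy class $\pi_\theta(a|s)=\frac12(1+(\theta_1+\theta_2s)a)$, with $|\theta_1|+|\theta_2|\le\frac12$. Then $\hat\theta=(m_2,m_3)+O(|m|^2)$, and the term $-\theta$ in $\alpha_2$ becomes $-\theta_1-t\theta_2$. The second limit in (3) becomes $(1-t^2)^2$. At $t=1/2$ this is $9/16$, which still exceeds $5/16$.

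### B.3 The Error in the Original Argument

Chen et al. reduce (2) to the identity

$$
\mathbb E\,\partial_\theta\partial_\eta G=-\mathbb E\big[\partial_\eta G\,(u(x_1)+u(x_2))\big].
$$

In the example, $u=s'$. The left side is $2\langle D,\mathbb E\,\partial_\theta g\rangle=2$, and the right side is $-2\langle D,\mathbb E[gu]\rangle=0$.

The last step of their derivation discards a remainder on the ground that $\partial_\eta\Delta$ has mean zero. In that remainder, however, $\partial_\eta\Delta(x_1)$ is multiplied by $k(s_1',s_2')$, a factor omitted from their function $H$. The factor cannot be ignored, since $\mathbb E[\partial_\eta\Delta\,k(s',\cdot)]=D$ is nonzero by item 4.

## Appendix C. Proof of Theorem 2

### C.1 Assumptions

Write $\gamma=(\eta,\theta)$, $\gamma_0=(\eta_0,\theta_0)$ and $\delta=\hat\theta-\theta_0$. The notation $X\approx Y$ means $X-Y=o_p(N^{-1/2})$. Call $\phi(\gamma;x)$ *regular* if, on a neighborhood of $\gamma_0$, it is continuously differentiable in $\gamma$ and $\|\phi\|+\|\partial_\gamma\phi\|$ is bounded by a square-integrable function of $x$.

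**Assumption 1.**

1. The trajectory is stationary and ergodic, and $\pi(\cdot|s)\ll\pi_\theta(\cdot|s)$. The point $\eta_0$ is interior, and $\tilde\eta,\hat\eta\to\eta_0$ in probability.
2. The function $g$ is regular, and $D^*D$ is invertible.
3. We have $\mathbb E[u\mid s]=0$, the matrix $I$ is finite and invertible, and $\delta\approx I^{-1}\mathbb E_Nu$.
4. We have $\|\mathbb E_Ng\|=O_p(N^{-1/2})$, and $\sqrt N\,\mathbb E_N(\psi,u)$ converges in law, with convergence of covariances, to a centered Gaussian vector $(Z,U)$.

Item 3 is the usual expansion of a maximum likelihood estimator. Item 4 is automatic for finite irreducible aperiodic chains.

**Assumption 2.** As $\theta\to\theta_0$, we have $\eta(\theta)\to\eta_0$. The stationary law of a tuple under $\pi_\theta$ has a density $\ell_\theta$ with respect to the true law, and

$$
\ell_\theta=1+(u+v(s))^\top(\theta-\theta_0)+o(|\theta-\theta_0|)\quad\text{in }L^2
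$$

for a square-integrable function $v$, the score of $d_\theta$ at $\theta_0$.

### C.2 Proof of Theorem 2

**Step 1: one linearization.** By Assumption 2 and the Cauchy–Schwarz inequality, every fixed square-integrable $\phi$ satisfies

$$
\mathbb E_{\hat\theta}\phi\approx\mathbb E\phi+\mathbb E[\phi\,(u+v(s))^\top]\,\delta. \tag{10}
$$

Let $Q$ stand for either $\mathbb E_N$ or $\mathbb E_{\hat\theta}$. By the ergodic theorem or by (10), $Q\phi\to\mathbb E\phi$ in probability. For regular $\phi$ and $\gamma_N\to\gamma_0$ in probability, it follows that

$$
\begin{aligned}
Q\,\partial_\gamma\phi(\gamma_N)&=\mathbb E\,\partial_\gamma\phi+o_p(1),\\
Q\phi(\gamma_N)&=Q\phi+(\mathbb E\,\partial_\gamma\phi+o_p(1))(\gamma_N-\gamma_0).
\end{aligned} \tag{11}
$$

Indeed, let $h_\epsilon=\sup_{|\gamma-\gamma_0|\le\epsilon}\|\partial_\gamma\phi(\gamma)-\partial_\gamma\phi(\gamma_0)\|$. Then $Qh_\epsilon\to\mathbb Eh_\epsilon$ in probability, and $\mathbb Eh_\epsilon\to0$ as $\epsilon\to0$ by dominated convergence. This gives the first line uniformly on the segment from $\gamma_0$ to $\gamma_N$. Integrating along the segment gives the second.

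Now let $(Q,\theta_N,\eta_N)$ be any of

$$
(\mathbb E_N,\theta_0,\tilde\eta),\qquad(\mathbb E_N,\hat\theta,\hat\eta),\qquad(\mathbb E_{\hat\theta},\hat\theta,\eta(\hat\theta)).
$$

In each case $\eta_N$ is consistent and minimizes $\|Qg(\eta,\theta_N)\|^2$. With probability tending to one it is interior, and by (11) its first-order condition reads

$$
(D+o_p(1))^*\Big[Qg+(D+o_p(1))(\eta_N-\eta_0)+(\mathbb E\,\partial_\theta g+o_p(1))(\theta_N-\theta_0)\Big]=0 .
$$

Both $Qg$ and $\theta_N-\theta_0$ are $O_p(N^{-1/2})$, by Assumption 1, (10) and $\mathbb Eg=0$. Solving gives $\eta_N-\eta_0\approx Q\psi-B(\theta_N-\theta_0)$, that is,

$$
\tilde\eta-\eta_0\approx\mathbb E_N\psi,\qquad 
\hat\eta-\eta_0\approx\mathbb E_N\psi-B\delta,\qquad 
\eta(\hat\theta)-\eta_0\approx\mathbb E_{\hat\theta}\psi-B\delta. \tag{12}
$$

The scores are martingale differences, so $\operatorname{Var}U=I$. By definition, $\operatorname{Cov}(Z,U)=C$. Hence $\xi=I^{-1}U$ and $W=Z-C\xi$ are uncorrelated and jointly Gaussian, and so independent. The first two errors in (12), multiplied by $\sqrt N$, converge to $Z=W+C\xi$ and $Z-B\xi=W+J\xi$. These two cases use only Assumption 1.

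**Step 2: one covariance identity.** We claim that every centered square-integrable $\phi$ satisfies

$$
N\,\mathbb E[(\mathbb E_N\phi)(\mathbb E_Nu)^\top]\to\mathbb E[\phi\,(u+v(s))^\top]. \tag{13}
$$

Under each stationary law, $s$ and $s'$ have the same distribution. Thus $\mathbb E[\ell_\theta\mid s'=y]=\mathbb E[\ell_\theta\mid s=y]$. Differentiating in $L^2$ gives

$$
\mathbb E[u+v(s)\mid s']=v(s'),
$$

a recursion that also appears in Morimura et al. (2010).

Put $M_n=v(s_0)+\sum_{i<n}u(x_i)$. The recursion and the Markov property give $\mathbb E[M_n\mid s_n]=v(s_n)$ by induction. Later scores have conditional mean zero, so $\mathbb E[M_N\mid x_n]=v(s_n)+u(x_n)$ for $n<N$. Therefore

$$
\mathbb E[(\mathbb E_N\phi)M_N^\top]=\mathbb E[\phi\,(u+v(s))^\top].
$$

The contribution of $v(s_0)$ to the left side tends to zero, since $\mathbb E_N\phi\to0$ in $L^2$ by the ergodic theorem. This proves (13).

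Taking $\phi=\psi$ in (10) and (13) gives $\mathbb E_{\hat\theta}\psi\approx C\delta$. By (12), $\eta(\hat\theta)-\eta_0\approx J\delta$, which completes (7). The left side of (6) is therefore $\operatorname{Var}W$, and the right side is $\operatorname{Var}W+CI^{-1}C^\top$. ∎

### C.3 Proof of Corollary 1

The first two components of (7) give the rate and the identity

$$
\mathcal V(\tilde\eta-\eta_0)-\mathcal V(\hat\eta-\eta_0)=CI^{-1}C^\top-JI^{-1}J^\top .
$$

If $\eta(\theta)$ is locally constant, the third component gives $J\xi=0$ almost surely, so $J=0$. ∎

## Appendix D. Proof of Proposition 1

We have $R_N(\eta,\theta)-R_\pi=\mathbb E_Nq(\eta,\theta)/\mathbb E_N[\omega_\eta(s)\rho_\theta]$. By (11), the denominator tends to one in probability for both estimators. Put $b=\mathbb E\,\partial_\eta q$, $c=\mathbb E\,\partial_\theta q$ and $C_q=\mathbb E[q\,(u+v(s))^\top]$.

The hypothesis on $\omega_{\eta(\theta)}$ gives $\mathbb E_\theta\, q(\eta(\theta),\theta)=0$ near $\theta_0$. Applying (10) and (11) to the two estimators, and to this identity at $\hat\theta$, yields

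$$
\begin{aligned}
\tilde R-R_\pi&\approx\mathbb E_Nq+b(\tilde\eta-\eta_0),\\
\hat R-R_\pi&\approx\mathbb E_Nq+b(\hat\eta-\eta_0)+c\delta,\\
0&\approx C_q\delta+b(\eta(\hat\theta)-\eta_0)+c\delta .
\end{aligned}
$$

Subtracting the third line from the second gives

$$
\hat R-R_\pi\approx(\mathbb E_Nq-C_q\delta)+b\big(\hat\eta-\eta(\hat\theta)\big). \tag{14}
$$

After multiplication by $\sqrt N$, the two terms have jointly Gaussian limits. Both limits are uncorrelated with $\xi$, by (13) and (7) respectively. The first two lines and (12) also give $\tilde R-\hat R\approx(bB-c)\delta$. Hence

$$
\mathcal V(\tilde R-R_\pi)=\mathcal V(\hat R-R_\pi)+(bB-c)I^{-1}(bB-c)^\top, \tag{15}
$$

and the last term is nonnegative. ∎

## Appendix E. Details of the Example

Here $\ell_\theta=(1+\theta s)(1+\theta s')$, so $u=s'$, $v(s)=s$ and $I=1$. The ratio $d_\pi/d_\theta=(1+ts)/(1+\theta s)$ is proportional to $\omega_{\eta(\theta)}$, where $\eta(\theta)=(t-\theta)/(1-t\theta)$. Consistency follows from (9), so the hypotheses of Theorem 2 and Proposition 1 hold.

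By (8), $\psi=tss'+t^2s$, $B=1$, $C=t^2$ and $J=t^2-1$. Thus $\hat\eta-\eta(\hat\theta)\approx tm_3$, which has asymptotic MSE $t^2$.

For the reward, $q=(1-t^2)(s+tss')$, $b=1$, $c=0$ and $C_q=1-t^2$. Equation (14) gives $\hat R-R_\pi\approx t(2-t^2)m_3$. Together with (15), this yields

$$
\mathcal V(\hat R-R_\pi)=t^2(2-t^2)^2,\qquad \mathcal V(\tilde R-R_\pi)=t^2(2-t^2)^2+1 .
$$

Setting $t=1/2$ gives the remaining entries of the table in Section 5.
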